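# A Short Proof of the Risk Formula for Privileged Features Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *privileged features distillation* (PFD), a teacher that sees extra features labels the training data for a student that does not. Yang, Sanghavi, Rahmanian, Bakus and Vishwanathan gave a formula for the student's risk in a Gaussian linear model with $n$ labeled and $m$ unlabeled samples, up to a remainder $O(1/(nm))$.

We give a short, self-contained proof that also determines the remainder exactly. The student's error and the teacher's error on the regular features both have the form $b+At$, with the same vector $b$ and the same conditionally centered Gaussian matrix $A$. When the two risks are subtracted, $b$ cancels, and only risks of ordinary least squares remain.

## 1 Introduction

Some features, such as whether a user clicked on an item, are recorded in training logs but are unknown when a prediction is needed. PFD [XLG+20] fits a teacher to these *privileged* features together with the *regular* ones. It then fits a student to the teacher's predictions, using the regular features alone.

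Yang et al. [YSR+22] explain the behavior of PFD through a linear model. Their main result, Theorem 2, is a formula for the student's risk, and their Theorem 1 gives the rates when the teacher sees every hidden feature. Their proof solves for the teacher with a partitioned pseudoinverse and splits the student's error into three vectors. Two of the squared norms are evaluated through inverse-Wishart means, one of them for a projected design. The third vector is declared negligible, and the three cross terms are not discussed. One of these cross terms is nonzero, and Cauchy–Schwarz does not bound it by the stated remainder (Remark 1).

**In this paper** we avoid this expansion by comparing the student with its teacher. Our **main contributions** are:

- We prove both theorems of [YSR+22] by one argument, which uses two elementary facts:
  - orthogonal components of a standard Gaussian vector are independent;
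  - $\mathbb E[1/\chi^2_q]=1/(q-2)$.

  It needs no partitioned inverse, no Wishart distribution and no estimate of a lower-order term.
- The argument gives an identity. The remainder is explicit and never positive (Theorem 2), so it can be deleted from the upper bound (Theorem 1).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and their consequences. Appendix A contains all proofs.

## 2 Related Work

**Distillation from privileged features** goes back to [LBSV16]. The version studied here is from [XLG+20], and the model and the two theorems are from [YSR+22]. Provodin et al. [PAK+24] follow the proof of [YSR+22] in the case $m=0$ (see Remark 2). Xia and Wainwright [XW24] prove high-probability upper bounds for general function classes, which do not give the constants in Theorem 2.

**Exact risks for linear students** appear in [SB26, JU26]. Those formulas hold the teacher fixed. Here the teacher is fitted on part of the student's design, and the proof must account for that dependence.

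**Regression with incomplete data** contains essentially the same estimator. Combining a regression of $z$ on $x$ over all samples with a regression of $y$ on $(x,z)$ over the complete ones is Anderson's factorization of the Gaussian likelihood [And57]. Conniffe [Con83, Con85] studies the small-sample behavior of such estimators. As we recall it, that work includes exact variances, so we claim no priority for the exact formula. The analogue for estimating a mean is the regression estimator of double sampling [Tam78]. The cost of using many auxiliary variables in a regression estimator is studied in [TH82], and exact Gaussian variances for its prediction-powered version are given in [MXLO25].

The customary form of these estimators is a labeled-only estimate plus a correction. The correction involves two correlated regressions of $z$ on $x$, one over the labeled samples and one over all samples. Comparing with the teacher, as we do, needs only the second.

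**The ingredients of our proof** are classical. Replacing regressors by their residuals is the change of variables behind the Frisch–Waugh–Lovell theorem [FW33, Lov63]. Lemma 1 is the textbook calculation of the risk of least squares with Gaussian design (see [BF83] for that risk), and we include its proof. Our contribution is to take residuals over *all* $n+m$ samples inside the *teacher's* regression, and then to subtract the teacher's risk from the student's.

## 3 Problem Setup and Algorithms

We use the model of [YSR+22, Section 5]. Samples are independent copies of

$$
y=x^\top w^*+u^\top v^*+\epsilon,
$$

where $x\sim\mathcal N(0,I_{d_x})$, $u\sim\mathcal N(0,I_{d_u})$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. The regular feature is $x$. The privileged feature $z$ consists of the first $d_z$ coordinates of $u$, where $0\le d_z\le d_u$, and $v_z^*$ denotes the matching coordinates of $v^*$.

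The matrices $X_a$ and $Z_a$ hold the features of all $n+m$ samples, one per row. Their first $n$ rows, $X$ and $Z$, come with labels $\mathbf y\in\mathbb R^n$. Thus

$$
\mathbf y=Xw^*+Zv_z^*+\xi,\qquad \xi\sim\mathcal N(0,s^2I_n),\qquad s^2:=\sigma^2+\|v^*\|^2-\|v_z^*\|^2,
$$

and $\xi$ is independent of $(X_a,Z_a)$.

Throughout, $m\ge0$ and $n\ge d_x+d_z+2$. The latter condition is implicit in [YSR+22], since it says that their denominators are positive. All design matrices then have full column rank almost surely. For such a matrix we write $M^\dagger=(M^\top M)^{-1}M^\top$.

### 3.1 Privileged features distillation

**Step I: The teacher** regresses the labels on both sets of features:

$$
(\widehat\theta_x,\widehat\theta_z)=[X,Z]^\dagger\mathbf y.
$$

**Step II: The student** regresses the teacher's predictions for all $n+m$ samples on the regular features:

$$
\widehat w_{\rm pri}=X_a^\dagger\big(X_a\widehat\theta_x+Z_a\widehat\theta_z\big)=\widehat\theta_x+A\widehat\theta_z,\qquad A:=X_a^\dagger Z_a. \tag{1}
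$$

### 3.2 The baseline for comparison

**Standard linear regression** uses only the labeled samples and the regular features: $\widehat w_{\rm reg}=X^\dagger\mathbf y$.

## 4 Theoretical Results

Theorems 1 and 2 are numbered to match the theorems of [YSR+22] that they imply.

### 4.1 Unlabeled samples average out the privileged part of the variance

We begin with a teacher that sees all of $u$.

**Theorem 1.** *Let $d_z=d_u$. Then*

$$
\mathbb E\|\widehat w_{\rm reg}-w^*\|^2=\frac{d_x(\sigma^2+\|v^*\|^2)}{n-d_x-1},
$$

$$
\mathbb E\|\widehat w_{\rm pri}-w^*\|^2\le\frac{d_x\sigma^2}{n-d_x-d_u-1}+\frac{d_x\|v^*\|^2}{n+m-d_x-1}.
$$

Once $n\ge2(d_x+d_u+1)$, the right-hand sides are at most

$$
\frac{2d_x(\sigma^2+\|v^*\|^2)}{n}\qquad\text{and}\qquad\frac{2d_x\sigma^2}{n}+\frac{2d_x\|v^*\|^2}{n+m}.
$$

These are the rates of [YSR+22, Theorem 1], without the additional term $O(1/(nm))$.

### 4.2 The student's risk is the teacher's risk plus an explicit correction

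We now allow any number of privileged features.

**Theorem 2.** *For $0\le d_z\le d_u$,*

$$
\mathbb E\|\widehat w_{\rm pri}-w^*\|^2=\frac{d_x\,s^2}{n-d_x-d_z-1}+\frac{d_x\|v_z^*\|^2}{n+m-d_x-1}-\rho,
$$

*where*

$$
\rho=\frac{d_x\,d_z\,s^2}{(n-d_x-d_z-1)(n+m-d_x-1)}.
$$

The first two terms are those of [YSR+22, Theorem 2]. Since $n-d_x-d_z-1\ge n/(d_x+d_z+2)$ and $n+m-d_x-1\ge m$, every $m\ge1$ satisfies

$$
0\le\rho\le\frac{(d_x+d_z+2)\,d_xd_zs^2}{nm}.
$$

This is their remainder $O(1/(nm))$, with no restriction on the ratio of $m$ to $n$.

The idea of the proof is as follows. Let $\delta_x=\widehat\theta_x-w^*$ and $\delta_z=\widehat\theta_z-v_z^*$ be the teacher's errors, and put $b=\delta_x+A\delta_z$. By (1),

$$
\underbrace{\widehat w_{\rm pri}-w^*=b+Av_z^*}_{\text{student}},\qquad\qquad\underbrace{\delta_x=b-A\delta_z}_{\text{teacher}}. \tag{2}
$$

Given $X_a$, the centered matrix $A$ turns out to be independent of $(b,\delta_z)$. Both risks therefore contain the same term $\mathbb E\|b\|^2$, which we never have to compute.

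**Remark 1. Where the remainder comes from.** The expansion in [YSR+22] is $\widehat w_{\rm pri}-w^*=Av_z^*+\delta_x+A\delta_z$. The neglected square has mean $\mathbb E\|A\delta_z\|^2=\rho$. For the cross term $2\,\mathbb E\langle\delta_x,A\delta_z\rangle$, Cauchy–Schwarz gives only $O\big(1/(n\sqrt{n+m})\big)$, so that route needs a further argument. By (2) and the independence just mentioned, this cross term equals $-2\rho$.

**Remark 2. No unlabeled data.** When $m=0$, the teacher's residual is orthogonal to the columns of $X$, so $\widehat w_{\rm pri}=\widehat w_{\rm reg}$. Theorem 2 agrees with this. If $\rho$ is dropped, the formula instead suggests a slight increase in variance, as reported in [PAK+24].

### 4.3 The best privileged features do not depend on the number of unlabeled samples

Rearranging Theorem 2 shows that the student's risk is a weighted average of the baseline's risk and the teacher's risk for $w^*$.

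**Corollary 1.** *With $\lambda=(n-d_x-1)/(n+m-d_x-1)$,*

$$
\mathbb E\|\widehat w_{\rm pri}-w^*\|^2=\lambda\,\mathbb E\|\widehat w_{\rm reg}-w^*\|^2+(1-\lambda)\,\frac{d_x\,s^2}{n-d_x-d_z-1}.
$$

For every $m\ge1$, the best $d_z$ is therefore the one that minimizes $s^2/(n-d_x-d_z-1)$. Adding an informative feature lowers both the numerator and the denominator. This produces the non-monotone behavior found in [YSR+22].

**Example 1.** The simulation in [YSR+22] uses $d_x=d_u=10$, $n=30$, $m=200$, $\sigma=15$ and $v^*=(10,9,\dots,1)$. Corollary 1 gives the following risks, rounded to one decimal. The minimum is at $d_z=6$.

| $d_z$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Risk | 321.1 | 286.6 | 258.3 | 236.2 | 220.2 | 210.5 | **207.0** | 209.7 | 218.8 | 234.2 | 256.2 |

## 5 Conclusion

We derived the risk of linear PFD by comparing the student with its teacher. After one change of variables, their errors share a component that cancels from the difference of their risks. This proves both theorems of [YSR+22] and replaces the $O(1/(nm))$ term by its exact value.

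## References

- [And57] T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* 52, 1957.
- [BF83] L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 1983.
- [Con83] D. Conniffe. Small-sample properties of estimators of regression coefficients given a common pattern of missing data. *Rev. Econ. Stud.* 50, 1983.
- [Con85] D. Conniffe. Estimating regression equations with common explanatory variables but unequal numbers of observations. *J. Econometrics* 27, 1985.
- [FW33] R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica* 1, 1933.
- [JU26] D. U. Jo and D. Um. Whether to distill across modalities: an exact gain identity and a decision rule. arXiv:2612.33771, 2026.
- [LBSV16] D. Lopez-Paz, L. Bottou, B. Schölkopf and V. Vapnik. Unifying distillation and privileged information. *ICLR*, 2016.
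- [Lov63] M. C. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. *J. Amer. Statist. Assoc.* 58, 1963.
- [MXLO25] P. Mani, P. Xu, Z. C. Lipton and M. Oberst. No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.
- [PAK+24] D. Provodin, B. van den Akker, C. Katsimerou, M. Kaptein and M. Pechenizkiy. Rethinking knowledge transfer in learning using privileged information. arXiv:2408.14319, 2024.
- [SB26] A. Sudjianto and D. Burakov. Teacher supervision, fixed representations and calibration: exact risk calculations for candidate-scoring decision models. arXiv:2610.26797, 2026.
- [Tam78] A. C. Tamhane. Inference based on regression estimator in double sampling. *Biometrika* 65, 1978.
- [TH82] Y. Taga and M. Honda. Variable selection in regression estimation. *Yokohama Math. J.* 30, 1982.
- [XLG+20] C. Xu et al. Privileged features distillation at Taobao recommendations. *KDD*, 2020.
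- [XW24] E. Xia and M. J. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.
- [YSR+22] S. Yang, S. Sanghavi, H. Rahmanian, J. Bakus and S. V. N. Vishwanathan. Toward understanding privileged features distillation in learning-to-rank. arXiv:2209.08754, 2022.

## Appendix A: Proofs for the Theoretical Results

**Lemma 1.** *Let $G\in\mathbb R^{k\times d}$ with $k\ge d+2$. Suppose that column $j$ is standard Gaussian and that the other columns are fixed and linearly independent. Then row $j$ of $G^\dagger$ has expected squared norm $1/(k-d-1)$.*

*Proof.* Let $r$ be the component of column $j$ orthogonal to the other columns, so that $r^\top G=\|r\|^2e_j^\top$. Since $r$ lies in the column space of $G$,

$$
r^\top=r^\top GG^\dagger=\|r\|^2e_j^\top G^\dagger.
$$

Row $j$ therefore has squared norm $1/\|r\|^2$. Here $\|r\|^2\sim\chi^2_q$ with $q=k-d+1\ge3$, and $\mathbb E[1/\chi_q^2]=1/(q-2)$. ∎

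**Proof of Theorem 2.** Recall that $A=X_a^\dagger Z_a$, $(\delta_x,\delta_z)=[X,Z]^\dagger\xi$ and $b=\delta_x+A\delta_z$. Let $R_a=Z_a-X_aA$, and let $R=Z-XA$ be its first $n$ rows. We condition on $\mathcal F=(X_a,R_a,\xi)$.

*The vectors $b$ and $\delta_z$ are determined by $\mathcal F$.* For all $p,q$ we have $Xp+Zq=X(p+Aq)+Rq$. This invertible change of variables carries the least-squares fit of $\xi$ on $[X,Z]$ to its fit on $[X,R]$. Hence $(b,\delta_z)=[X,R]^\dagger\xi$.

*The law of $A$ given $\mathcal F$ is its law given $X_a$.* Given $X_a$, the matrices $X_aA$ and $R_a$ are the projections of the independent standard Gaussian columns of $Z_a$ onto two orthogonal subspaces. So $A$, $R_a$ and $\xi$ are conditionally independent.

Consequently, for any vector $t$ determined by $\mathcal F$, the vector $At$ has conditional mean zero and conditional mean square $T\|t\|^2$, where $T=\|X_a^\dagger\|_F^2$. Applying this to (2) gives

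$$
\begin{aligned}
\mathbb E\big[\|\widehat w_{\rm pri}-w^*\|^2\mid\mathcal F\big]&=\|b\|^2+T\|v_z^*\|^2,\\
\mathbb E\big[\|\delta_x\|^2\mid\mathcal F\big]&=\|b\|^2+T\|\delta_z\|^2.
\end{aligned}\tag{3}
$$

Put $\tau=s^2/(n-d_x-d_z-1)$. By Lemma 1, coordinate $j$ of $[X,Z]^\dagger\xi$ has second moment $\tau$, conditionally on all columns of $[X_a,Z_a]$ except the $j$-th. For a coordinate of $\delta_z$, these columns include all of $X_a$. Summing over coordinates, and applying Lemma 1 also to $X_a$, we get

$$
\mathbb E\|\delta_x\|^2=d_x\tau,\qquad\mathbb E\big[\|\delta_z\|^2\mid X_a\big]=d_z\tau,\qquad\mathbb E\,T=\frac{d_x}{n+m-d_x-1}.
$$

Now subtract the two lines of (3) and take expectations. Since $T$ is a function of $X_a$,

$$
\mathbb E\|\widehat w_{\rm pri}-w^*\|^2=d_x\tau+\frac{d_x}{n+m-d_x-1}\big(\|v_z^*\|^2-d_z\tau\big), \tag{4}
$$

which is the stated formula. ∎

**Proof of Theorem 1.** We have $\widehat w_{\rm reg}-w^*=X^\dagger(\mathbf y-Xw^*)$. The vector $\mathbf y-Xw^*$ is $\mathcal N\big(0,(\sigma^2+\|v^*\|^2)I_n\big)$ and independent of $X$, so Lemma 1 gives the first formula, whatever the value of $d_z$. The second is Theorem 2 with $v_z^*=v^*$ and $s^2=\sigma^2$, together with $\rho\ge0$. ∎

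**Proof of Corollary 1.** By definition, $s^2+d_z\tau=(n-d_x-1)\tau$ and $s^2+\|v_z^*\|^2=\sigma^2+\|v^*\|^2$. Therefore

$$
d_x\big(\|v_z^*\|^2-d_z\tau\big)=(n-d_x-1)\big(\mathbb E\|\widehat w_{\rm reg}-w^*\|^2-d_x\tau\big).
$$

Substituting this into (4) proves the claim. ∎
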